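\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Rn}{R_{\mathrm{nat}}}
\newcommand{\Rc}{R_{\mathrm{can}}}
\newcommand{\ii}{\mathrm{i}}

\title{The order of digits and the quantized tensor ranks of the power functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the quantized tensor train (QTT) ranks of $f(k)=k^{-\alpha}$, $k=1,\dots,2^d$, depend on the order of the binary digits. Let $\alpha>1/2$, let the relative Frobenius error $\varepsilon=e^{-L}$ be small, and let $d\ge C\ln L$. For the natural order we determine the optimal rank up to an additive constant: it equals $\min\{r: 8^r r!\ge 1/\varepsilon\}+O(1)$. The upper bound holds for every completely monotone sequence and every $d$. No other order is better by more than a factor $1+o(1)$. In contrast, most orders require a rank of order $L\min(d,L)$, and so does the canonical format. Hence exponential sums are optimal canonical approximations up to a constant factor in the rank.
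\end{abstract}

\section{Introduction}

Power laws $f_\alpha(k)=k^{-\alpha}$ describe the cluster size distributions in many models of aggregation \cite{Leyvraz}. Resolving their tails takes very long vectors, and these can be stored in the quantized tensor train format \cite{Os09,Kh11,Timokhin}. One writes
$$k=1+b_0+2b_1+\dots+2^{d-1}b_{d-1},\qquad b_j\in\{0,1\},$$
and regards $(f(1),\dots,f(2^d))$ as a tensor $Q(d,f)$ with indices $b_j$. For an order $\pi$ of the positions $0,\dots,d-1$, a tensor train \cite{Os11} is a product of matrices
$$T=G_1(b_{\pi(1)})\,G_2(b_{\pi(2)})\cdots G_d(b_{\pi(d)}),$$
whose sizes are called its ranks. Let $R_\pi$ be the least possible maximal rank of such a train with
$$\|Q(d,f)-T\|_F\le\varepsilon\|Q(d,f)\|_F .$$
We write $\Rn$ for the natural order $d-1,\dots,0$, and $\Rc$ for the least number of rank-one tensors whose sum has this accuracy. Clearly $R_\pi\le\Rc$. Throughout, $L=\ln(1/\varepsilon)$.

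Matveev and Smirnov \cite{MS} obtained $\Rn=O(d(\ln d+L))$ for a class of moment sequences that contains $f_\alpha$, $\alpha\ge1$. They embed the unfolding matrices into a positive semi-definite Hankel matrix and apply the bounds of \cite{BT}. The ranks they computed are far smaller and hardly depend on $d$. Piecewise polynomial approximation explains this in part. Grasedyck \cite{Gras} proved the rank bound $\log_2(1/\varepsilon)+O(1)$ for pointwise approximation of asymptotically smooth functions, and related upper bounds are given in \cite{Vys,Lindsey,MRS}.

The polynomial arguments depend on the natural order, whereas the Hankel argument works for every $\pi$. This raises the question of how much the order matters. Different arrangements of digits were compared numerically in \cite{TSL}, and the canonical format for quantized functions was studied numerically in \cite{KNS}. Exponential sums \cite{BH,BM} bound $\Rc$ from above. We are not aware of published lower bounds that match any of these estimates for $f_\alpha$.

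In this work we answer the question. Put
$$r_*(\varepsilon)=\min\{r\in\mathbb N:\ 8^r r!\ge1/\varepsilon\},$$
so that $r_*\sim L/\ln L$. For $f_\alpha$ with $\alpha>1/2$, small $\varepsilon$ and $d\ge C\ln L$ we prove that
$$\Rn=r_*(\varepsilon)+O(1),\qquad \min_\pi R_\pi\sim \Rn,\qquad \max_\pi R_\pi\asymp\Rc\asymp L\min(d,L),$$
and that most orders are within a constant factor of the worst one. Thus for $C\ln L\le d\le L$ the estimate of \cite{MS} is sharp among estimates valid for all orders. We also show that $\Rn\le r_*+O(1)$ for all completely monotone sequences. The power functions are therefore the hardest sequences of this class, up to an additive constant in the rank.

\section{Estimates for QTT-ranks in the natural order}

The positive constants $c,C$ may change from line to line. They may depend on $\alpha$, and they are absolute in statements that do not involve $\alpha$. We put $\delta_n=8^{-n}/n!$.

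For $t,x\in[0,\infty)^n$ let $|t|=\sum t_a$, $\Delta(t)=\prod_{a<b}|t_a-t_b|$ and $E(t,x)=|\det[e^{-t_ax_b}]|$. The Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ} reads
\begin{equation}\label{hciz}
E(t,x)=\frac{\Delta(t)\Delta(x)}{0!\,1!\cdots(n-1)!}\,h(t,x),\qquad
h(t,x)=\int_{U(n)}\exp\Big(-\sum_{a,b}t_ax_b|U_{ab}|^2\Big)dU,
\end{equation}
where $dU$ is the Haar probability measure. In particular, for increasing $t$ and $x$ the sign of the determinant depends only on $n$. So for $F(y)=\int e^{-ty}d\mu(t)$ and increasing $x,y$ the Cauchy--Binet formula gives
\begin{equation}\label{cb}
\det[F(x_a+y_b)]=\frac1{n!}\int E(t,x)E(t,y)\,d\mu^n(t).
\end{equation}
We also need Macdonald's formula for the sum of Schur functions over a rectangle \cite[Ch.~I, \S5, Example~16]{Mac}, in the form
\begin{equation}\label{mac}
\sum_{0\le i_1<\dots<i_n<N}\det[u_a^{i_b}]=\frac{\det[u_a^{b-1}-u_a^{N+n-b}]}{\prod_a(1-u_a)\prod_{a<b}(1-u_au_b)}.
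\end{equation}
For $u_a=e^{-t_a}$ and $N\to\infty$ it becomes
\begin{equation}\label{lit}
\sum_{0\le i_1<\dots<i_n}E(t,i)=\frac{\prod_{a<b}\rho(t_a,t_b)}{\prod_a(1-e^{-t_a})},\qquad
\rho(s,t)=\frac{\sinh(|s-t|/2)}{\sinh((s+t)/2)}.
\end{equation}
Finally, let $V(t)=\frac1{n!}\int_{[0,1]^n}E(t,x)\,dx$. The constant $8$ arises as $4\cdot2$, and the next two propositions supply these factors.

\begin{proposition}\label{p1}
Let $t_1,\dots,t_n,s$ be distinct positive numbers. Then the following holds.
\begin{enumerate}
\item For $x\in[0,1]^n$ and $y\in[0,1]$,
$$E((t,s),(x,y))\ge\frac{e^{-2s-|t|/n}}{n!}\,E(t,x)\prod_a|s-t_a|\,|y-x_a|.$$
\item $\displaystyle \frac{e^{-2s-|t|/n}}{n+1}\le\frac{4^n\,n!\,V(t,s)}{V(t)\prod_a|s-t_a|}\le1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $H=\operatorname{diag}(t,s)$. Conditioning on the last column $v$ of $U$ gives
$$h((t,s),(x,y))=\mathbb E_v\big[e^{-y\langle Hv,v\rangle}h(t_v,x)\big],$$
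where $t_v$ is the spectrum of the compression of $H$ to $v^\perp$. By interlacing, $t_v$ is dominated entrywise by the $n$ largest entries of $(t,s)$. These are obtained from $t$ by increasing at most one entry by at most $s$. The function $h$ is symmetric in $t$ and $-1\le\partial_{t_a}\ln h\le0$, so $h(t_v,x)\ge e^{-s}h(t,x)$. By Jensen's inequality $\mathbb E_ve^{-y\langle Hv,v\rangle}\ge e^{-(|t|+s)/(n+1)}$. This proves (1). The left inequality in (2) follows by integration, because a monic polynomial of degree $n$ has $L^1[0,1]$-norm at least $4^{-n}$ (the Korkin--Zolotarev theorem).

For the right inequality put $u_a=e^{-2\ell t_a/N}$ in \eqref{mac}, with $\ell>0$. The entries of the determinant on the right are $2u_a^{(N+n-1)/2}\sinh\big(t_a\ell(N+n+1-2b)/N\big)$. We divide by $N^n$, take finite differences of the columns and let $N\to\infty$. The result is
$$W_t(\ell)=\ell^ne^{\ell|t|}\,V(2\ell t)\prod_at_a\prod_{a<b}(t_a+t_b),$$
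where $W_t$ is the modulus of the Wronskian of $\sinh t_1\ell,\dots,\sinh t_n\ell$. By \eqref{hciz} and Selberg's integral $\frac1{n!}\int_{[0,1]^n}\Delta=\prod_{k=0}^{n-1}k!^2/(2k+1)!$,
$$V(2\ell t)=(2\ell)^{n(n-1)/2}\,\Delta(t)\,M_t(\ell)\prod_{k=0}^{n-1}\frac{k!}{(2k+1)!},$$
where $M_t$ is the Laplace transform of a compactly supported probability measure. Thus $M_t(0)=1$ and $\ln M_t$ is convex, whence $(\ln W_t)''\ge-n(n+1)/(2\ell^2)$.

By Crum's theorem \cite{Crum}, the positive function $\psi=W_{(t,s)}/W_t$ solves $\psi''=(s^2-2(\ln W_t)'')\psi$. With $\psi_0=\ell^{n+1}e^{s\ell}$ we get
$$\psi''/\psi\le s^2+n(n+1)/\ell^2\le\psi_0''/\psi_0 .$$
So $\psi'\psi_0-\psi\psi_0'$ is nonincreasing. It vanishes at $\ell=0$, hence $\psi/\psi_0$ is nonincreasing. But $\psi/\psi_0$ is a constant multiple of $M_{(t,s)}/M_t$, so $M_{(t,s)}\le M_t$. It remains to take $\ell=1/2$ and use $(2n+1)!\ge4^nn!^2$.
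\end{proof}

The next statement follows the classical estimates for Fekete points and extremal polynomials (see \cite{ST}), applied to the kernel $\kappa(s,t)=|s-t|\rho(s,t)$. Its equilibrium measure turns out to be the measure in Watson's integral for the Bessel function $J_x(x)$ \cite[\S8.5]{Watson}.

\begin{proposition}\label{p2}
Let $t\in(0,\infty)^n$.
\begin{enumerate}
\item There is an index $b$ such that $\prod_{a\ne b}\kappa(t_a,t_b)\le Cn^62^{-n}e^{t_b}$.
\item If $\alpha>0$ and $n\ge2$, then $\int_0^\infty\prod_a\kappa(s,t_a)\,s^{\alpha-1}e^{-8s}ds\ge n^{-C}2^{-n}e^{-|t|/n}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first construct a probability measure $\nu$ on $(0,\infty)$ such that, with some $C_0\ge1$,
\begin{equation}\label{eq}
\int\ln\kappa(s,\tau)\,d\nu(\tau)=-\ln2\quad(s>0),\qquad \nu'(\tau)\le C_0\min(\tau^{-2/3},\tau^{-2}).
\end{equation}
Let $\Phi(z)=z-\sinh z$, where $z=p+\ii q$ and $0<q<\pi$. Then $\operatorname{Im}\Phi=q-\cosh p\sin q$. Define $p(q)>0$ by $\cosh p(q)=q/\sin q$, so that $\tau(q)=\Phi(p(q)+\ii q)$ is real. Along this curve
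$$\frac{dq}{d\tau}=\operatorname{Im}\frac1{1-\cosh z}=\frac{\sinh p\,\sin q}{(\cosh p-\cos q)^2}>0 .$$
As $q\to0$ we have $p\sim q/\sqrt3$ and $\tau\asymp q^3$. As $q\to\pi$ we have $\tau\sim\cosh p\to\infty$, while $\sinh p\sin q\le\pi$. Hence the image $\nu$ of $dq/\pi$ under $\tau(q)$ satisfies the density bound. Consider
$$F_1(w)=\int\ln(\tau-w)\,d\nu(\tau)\quad(\operatorname{Im}w<0),\qquad
F_2(w)=\int\ln\frac{e^{\tau+w}-1}{e^\tau-e^w}\,d\nu(\tau)\quad(0<\operatorname{Im}w<\pi).$$
The arguments of both logarithms lie in the upper half-plane, so $0<\operatorname{Im}F_{1,2}<\pi$. For real $w$ the boundary values are $\operatorname{Im}F_1=\pi\nu\{\tau<w\}$ and $\operatorname{Im}F_2=\pi\nu\{\tau<|w|\}$. For $\operatorname{Im}w=\pi$ we have $\operatorname{Im}F_2=\pi$.

It follows that $\operatorname{Im}(F_1(\Phi(z))-z)$ in the domain $\{p>p(q)\}$ and $\operatorname{Im}(F_2(\Phi(z))-z)$ in the domain $\{|p|<p(q)\}$ are bounded harmonic functions with zero boundary values. So they vanish. Letting $z\to+\infty$ and $z\to\ii\pi$ respectively, we find $F_1(\Phi(z))=z-\ln2$ and $F_2(\Phi(z))=z$. For $s=\tau(q)$ the integral in \eqref{eq} equals $\operatorname{Re}F_1(s)-\operatorname{Re}F_2(s)=-\ln2$, as required.

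To prove (1), put $\eta=n^{-3}$, $g(u)=\ln|\sinh((u+\ii\eta)/2)|$ and
$$k_\eta(s,\tau)=\ln|s-\tau+\ii\eta|+g(s-\tau)-g(s+\tau).$$
Since $|\sinh(x+\ii y)|^2=\sinh^2x+\sin^2y$,
$$0\le k_\eta-\ln\kappa\le\ln\big(1+\eta^2/(s-\tau)^2\big),\qquad k_\eta(s,s)\ge2\ln\eta-\ln\pi-s .$$
By \eqref{eq}, $-\ln2\le\int k_\eta(s,\tau)\,d\nu(\tau)\le-\ln2+C\eta^{1/3}$. Next,
$$\ln\Big(1+\frac{u^2}{v^2}\Big)=2\int_0^\infty(1-\cos u\xi)e^{-|v|\xi}\frac{d\xi}\xi,\qquad
g(u)=g(0)+\frac12\sum_{j\in\mathbb Z}\ln\Big(1+\frac{u^2}{(\eta+2\pi j)^2}\Big).$$
So, up to a constant, $k_\eta$ is a positive mixture of the kernels $1-\cos(s-\tau)\xi$ and $-\sin s\xi\,\sin\tau\xi$. Let $\lambda$ give mass $1/n$ to each $t_a$. Then $\iint k_\eta\,d(\lambda-\nu)\,d(\lambda-\nu)\le0$, where the integrals converge absolutely because $\int\sqrt\tau\,d\nu<\infty$. Hence $\iint k_\eta\,d\lambda\,d\lambda\le-\ln2+C/n$. Removing the diagonal terms, we obtain
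$$\sum_b\Big(\sum_{a\ne b}\ln\kappa(t_a,t_b)-t_b\Big)\le n(-n\ln2+6\ln n+C),$$
and (1) follows.

To prove (2), let $\nu_n$ be $\nu$ conditioned on $(0,C_0n]$. The discarded mass is at most $1/n$. On the discarded set we use $\ln\kappa(s,t_a)\le\ln s+t_a/s$. Then \eqref{eq} gives
$$\int\ln\kappa(s,t_a)\,d\nu_n(s)\ge-\ln2-\frac{C\ln n}n-\frac{t_a}{n^2},\qquad
\int\ln\frac{s^{\alpha-1}e^{-8s}}{\nu_n'(s)}\,d\nu_n(s)\ge-C\ln n .$$
Now (2) is Jensen's inequality for the measure $\nu_n$.
\end{proof}

For a finite positive measure $\omega$ on $(0,\infty)$ we introduce the kernel
$$K_\omega(i,x)=\int(1-e^{-t})e^{-t(i+x)}d\omega(t),\qquad i=0,1,2,\dots,\quad x\in[0,1].$$
Its minors $\det K_\omega(I,X)$, taken at increasing $n$-tuples $I$ and $X$, are nonnegative by \eqref{cb}. By \eqref{lit}, their total is
$$D_n(\omega)=\sum_I\int\det K_\omega(I,X)\,dX=\frac1{n!}\int P\,d\omega^n,\qquad P(t)=V(t)\prod_{a<b}\rho(t_a,t_b),\qquad D_0=1.$$

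\begin{proposition}\label{p3}
~\begin{enumerate}
\item $D_{n+1}(\omega)\le C(n+1)^6\delta_nD_n(\omega)\int e^td\omega$ for $n\ge0$, whenever the integral is finite.
\item If $d\omega=t^{\alpha-1}e^{-6t}dt/\Gamma(\alpha)$ with $\alpha>0$, then $D_{n+1}(\omega)\ge n^{-C}\delta_nD_n(\omega)$ for $n\ge2$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $n=0$ statement (1) holds because $V\le1$. For $n\ge1$ and $t\in(0,\infty)^{n+1}$ let $t^{(b)}$ be $t$ without $t_b$. Propositions \ref{p1}(2) and \ref{p2}(1) give $P(t)\le C(n+1)^6\delta_n\sum_be^{t_b}P(t^{(b)})$. Integration proves (1).

In the case (2), Propositions \ref{p1}(2) and \ref{p2}(2), followed by Jensen's inequality for the convex function $y^{-1/(2n)}$, give
$$D_{n+1}(\omega)\ge n^{-C}\delta_nD_n(e^{-2t/n}\omega)\ge n^{-C}\delta_nD_n(\omega)\Big(\frac{D_n(\omega)}{D_n(e^{4t}\omega)}\Big)^{1/(2n)}.$$
By (1), $D_n(e^{4t}\omega)\le n^{Cn}\delta_0\cdots\delta_{n-1}$. So the numbers $u_n=\ln(\delta_0\cdots\delta_{n-1}/D_n(\omega))$ satisfy
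$$u_{n+1}-u_n\le C\ln n+u_n/(2n).$$
By induction $u_n\le C'n\ln n$, where $C'=\max(2C,u_2)$. Substituting this back gives $u_{n+1}-u_n\le C'\ln n$, which is (2).
\end{proof}

Recall that $f$ is completely monotone if $f(k)=\int_{[0,1]}u^{k-1}d\sigma(u)$ for a finite positive measure $\sigma$. Examples are $k^{-\alpha}e^{-\lambda k}$ with $\alpha>0$, $\lambda\ge0$.

\begin{theorem}\label{t1}
~\begin{enumerate}
\item There is an absolute constant $C$ such that $\Rn\le r_*(\varepsilon)+C$ for every completely monotone $f$, every $d$ and every $\varepsilon\in(0,1)$.
\item For every $\alpha>0$ there is $C$ such that $\Rn\ge r_*(\varepsilon)-C$ for $f=f_\alpha$, whenever $L\ge C$ and $d\ge C\ln L$.
\end{enumerate}
\end{theorem}
\begin{proof}
We start with (1) and use the averaging idea of volume sampling \cite{DR,ZO}. For $K=K_\omega$ the error of the skeleton approximation is
$$|K(i,x)-K(i,X)K(I,X)^{-1}K(I,x)|=\frac{\det K(I\cup\{i\},X\cup\{x\})}{\det K(I,X)}\qquad(i\notin I,\ x\notin X),$$
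and it is zero at the other points. Sum this over $i$, integrate over $x$, and average over $(I,X)$ with the weight $\det K(I,X)/D_n$. The result is at most $(n+1)^2D_{n+1}/D_n$. By Proposition \ref{p3}(1) there is a kernel $\widetilde K$ of rank at most $n$ with
\begin{equation}\label{cross}
\sum_i\int_0^1|K_\omega-\widetilde K|\,dx\le C(n+1)^8\delta_n\int e^td\omega .
\end{equation}
(If $D_n=0$, then $\omega$ is supported at fewer than $n$ points and we take $\widetilde K=K_\omega$.)

The unfolding matrices in the natural order are $A_N=[f(iN+j)]$ with $0\le i<2^d/N$ and $1\le j\le N$, where $N=2,4,\dots,2^{d-1}$. The substitution $u=e^{-t/N}$ gives $f(k)=F(k/N)$ for $k\ge2$, where $F(y)=\int_{[0,\infty)}e^{-ty}d\mu(t)$ and $\mu\ge0$. Then
$$F(i+3+x)=F(i+4)+\int_x^1K_\omega(i,y)\,dy,\qquad d\omega=\frac{te^{-3t}}{1-e^{-t}}\,d\mu\ \text{ on }(0,\infty),$$
and $\int e^td\omega\le F(1)=f(N)$. We keep the first three rows of $A_N$ and replace $K_\omega$ by $\widetilde K$ in the others. By \eqref{cross} this gives a matrix of rank at most $n+4$ at Frobenius distance at most $e_N=C(n+1)^8\delta_n\sqrt Nf(N)$ from $A_N$.

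By \cite[Theorem 2.2]{Os11} there is then a tensor train with ranks at most $n+4$ and error at most $(\sum e_N^2)^{1/2}$. Since $f$ is nonnegative and nonincreasing, $\sum_NNf(N)^2\le2\|Q(d,f)\|_F^2$. So the relative error is at most $C(n+1)^8\delta_n$. This is at most $\varepsilon$ once $n-r_*$ exceeds an absolute constant.

We turn to (2). Let $n$ be large and let $\omega$ be as in Proposition \ref{p3}(2). Then
$$K_\omega(i,x)=w_i^{\alpha+1}G(w_i,x),\qquad w_i=\frac1{i+6},\qquad G(w,x)=\frac{(1+wx)^{-\alpha}-(1+w+wx)^{-\alpha}}w .$$
For $I$ and $X$ ranging over $(n+1)$-tuples,
$$\sum_I\int\sum_{a,b}w_{i_a}^{\alpha+1}\det K_\omega(I\setminus\{i_a\},X\setminus\{x_b\})\,dX\le D_n\sum_iw_i^{\alpha+1}=CD_n .$$
So for some $I,X$ the sum over $a,b$ is at most $C(D_n/D_{n+1})\det K_\omega(I,X)$. Let $M=[G(w_{i_a},x_b)]$. By Cramer's rule the moduli of the entries of $M^{-1}$ sum to at most $CD_n/D_{n+1}$. Hence $\sigma_{n+1}(M)\ge n^{-C}\delta_n$.

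We now move this estimate to a grid of polynomial size. Put $p=n^2$ and $J=8p^2$. Suppose that every point of an interval $Y$ is within $|Y|/J$ of a finite set $Y_0\subset Y$. By Markov's inequality, $\max_Y|\phi|\le2\max_{Y_0}|\phi|$ for polynomials $\phi$ of degree at most $p$. By duality, evaluation of these polynomials at any point of $Y$ is a combination of evaluations on $Y_0$ whose coefficients have $\ell^1$-norm at most $2$.

Let $B$ be a power of two with $J^2+1<B\le4J^2$, and let $\mathcal X\subset(0,1]$ be any progression of $B$ points with step $1/B$. In the variable $x$ we apply the above to $\mathcal X\subset[0,1]$. In the variable $w$ we use the grid $\mathcal W=\{1/i:6\le i\le J^2\}$. It contains all $w_i\ge1/J$, and the above applies to its part in $[0,1/J]$. The function $G$ is holomorphic near $[0,1/6]\times[0,1]$, so on this rectangle it is within $Ce^{-cp}$ of a polynomial of degree $p$ in each variable. Therefore
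$$\|M-Z_1G(\mathcal W,\mathcal X)Z_2\|_2\le Cne^{-cn^2}\quad\text{for some } Z_1,Z_2\text{ with }\|Z_{1,2}\|_2\le2\sqrt{n+1}.$$
The rows of $G(\mathcal W,\mathcal X)$ are $i^{\alpha+1}((i+x)^{-\alpha}-(i+1+x)^{-\alpha})$. We conclude that
\begin{equation}\label{grid}
\sigma_{n+1}\big([(i+x)^{-\alpha}]_{1\le i<B,\ x\in\mathcal X}\big)\ge n^{-C}\delta_n .
\end{equation}

Let $2^d\ge B^2$, and let $T$ have ranks at most $n$ in the natural order. Take a power of two $N\in[B,2^d/B]$ and group the columns of $A_N$ by their residues modulo $N/B$. The rows $1\le i<B$ then split into $N/B$ matrices of the form \eqref{grid}, multiplied by $N^{-\alpha}$. They consist of the entries with $N<k\le BN$, and each $k$ occurs for at most $\log_2B$ values of $N$. Hence
$$\|Q(d,f_\alpha)-T\|_F^2\ge n^{-C}\delta_n^2\sum_{B\le N\le2^d/B}N^{1-2\alpha}\ge n^{-C'}\delta_n^2\sum_{1\le N\le2^d}N^{1-2\alpha}\ge n^{-C'}\delta_n^2\|Q(d,f_\alpha)\|_F^2,$$
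with sums over powers of two. The middle inequality holds because every $N\le2^d$ is within a factor $B$ of the smaller range. For $n=r_*-1-j$ we have $\delta_n>n^j\varepsilon$, so the relative error exceeds $\varepsilon$ for a constant $j$. Finally, $2^d\ge B^2$ follows from $d\ge C\ln L$.
\end{proof}

\begin{remark}
The sequences treated in \cite[Theorem 1]{MS} are bounded Hamburger moment sequences, so their measures are supported in $[-1,1]$. Thus $f(k)=f_+(k)+(-1)^{k-1}f_-(k)$ with completely monotone $f_\pm$. Comparing the entries with odd $k$ gives $\|Q(d,f_\pm)\|_F\le\sqrt2\|Q(d,f)\|_F$. Hence $\Rn\le2r_*(\varepsilon)+C$ on this whole class.
\end{remark}

\section{Estimates for other orders and for the canonical rank}

In this section $f=f_\alpha$ with $\alpha>1/2$, so that $1\le\|Q(d,f)\|_F\le C$. A set $S$ of positions defines the unfolding matrix $A(S)=[f(1+a+b)]$, where the nonzero binary digits of $a$ lie in $S$ and those of $b$ lie in the complement $S^c$. If $S$ is an initial segment of $\pi$ and $\sigma_r(A(S))>\varepsilon\|Q(d,f)\|_F$, then $R_\pi\ge r$.

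Let $n\ge2$ and $m=\lceil\log_2n\rceil$. Suppose that $S$ has at least $m$ elements below a position $j$, and let $s_1>\dots>s_m$ be the largest of them. For $i=\sum_{l=1}^mi_l2^{l-1}$ with $i_l\in\{0,1\}$ put $x_i=\sum_li_l2^{s_l-j}$. We define
$$X(S,j)=\{x_0,\dots,x_{n-1}\}\subset[0,1),\qquad\Lambda(S,j)=\sum_{l=1}^m\lceil n2^{-l}\rceil(j-s_l).$$

\begin{proposition}\label{p4}
If both $S$ and $S^c$ have at least $m$ elements below $j$, and $1\le\beta\le4$, then
$$\sigma_n\big([(\beta+x+y)^{-\alpha}]_{x\in X(S,j),\,y\in X(S^c,j)}\big)\ge e^{-Cn}\,2^{-\Lambda(S,j)-\Lambda(S^c,j)}.$$
\end{proposition}
\begin{proof}
Call this matrix $M$ and put $k=n-1$. Delete a row $x$ and a column $y$, and denote by $M'$, $x'$, $y'$ the remaining matrix and nodes. We use \eqref{cb} with $d\mu=t^{\alpha-1}e^{-\beta t}dt/\Gamma(\alpha)$ and apply Proposition \ref{p1}(1) to both factors:
$$|\det M|\ge\frac{\prod_a|x-x'_a||y-y'_a|}{n!\,k!^2}\int E(t,x')E(t,y')e^{-2|t|/k}\Big(\int\prod_a(s-t_a)^2e^{-4s}d\mu(s)\Big)d\mu^k(t).$$
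The inner integral is at least the squared norm of the monic Laguerre polynomial, which is $k!\,\Gamma(k+\alpha)(\beta+4)^{-2k-\alpha}/\Gamma(\alpha)\ge k!^2e^{-Cn}$. In the outer integral we replace $t$ by $\gamma t$ with $\gamma=\beta/(\beta+2/k)\ge e^{-2/k}$, which removes the factor $e^{-2|t|/k}$. By \eqref{hciz}, $E(\gamma t,\cdot)\ge\gamma^{k(k-1)/2}E(t,\cdot)$. So the outer integral without the inner one is at least $\gamma^{k(k-1+\alpha)}k!\,|\det M'|$, and
\begin{equation}\label{ratio}
|\det M|\ge e^{-Cn}|\det M'|\prod_a|x-x'_a||y-y'_a|.
\end{equation}

Fix $i$ and consider those $i'<n$ whose digits first differ from the digits of $i$ at the index $l$. They lie in one residue class modulo $2^l$, so there are at most $\lceil n2^{-l}\rceil$ of them. For each of them
$$|x_i-x_{i'}|\ge2^{s_l-j}\Big(1-\sum_{l'>l,\ i'_{l'}=i_l}2^{l-l'}\Big).$$
The numbers in parentheses are distinct elements of $\{q2^{l-m}:1\le q\le2^{m-l}\}$, so their product is at least $\exp(-2^{m-l})$. Hence $\prod_{i'\ne i}|x_i-x_{i'}|\ge e^{-2n}2^{-\Lambda(S,j)}$, and similarly for $S^c$. By Cramer's rule, \eqref{ratio} now bounds every entry of $M^{-1}$, and the claim follows.
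\end{proof}

\begin{theorem}\label{t2}
Let $f=f_\alpha$ with $\alpha>1/2$, and let $0<\eta<1$. There is $C=C(\alpha,\eta)$ such that $R_\pi\ge(1-\eta)\Rn$ for every order $\pi$, whenever $L\ge C$ and $d\ge C\ln L$.
\end{theorem}
\begin{proof}
Take $n=\lfloor(1-\eta/2)L/\ln L\rfloor$. We may assume that $m$ is large and $d>6m$. Choose an initial segment $S$ of $\pi$ such that $S$ and $S^c$ each contain at least $2m$ of the positions below $6m$. Let $p_1<p_2<\dots$ be the elements of $S$. Exchanging $S$ and $S^c$ only transposes $A(S)$, so we may assume that $S^c$ has at least $m$ elements below $p_m$.

Put $v=\lceil\log_2(6m)\rceil$ and $w=\lfloor\sqrt m\rfloor$, so that $vw\le m$. One of the indices $i=m+v,m+2v,\dots,m+wv$ satisfies $p_i-p_{i-v}\le6m/w$. Let $j=p_i+1\le6m$. For $S$ we have $j-s_l\le6m/w+1$ when $l\le v$, and $j-s_l\le6m$ for all $l$. For $S^c$ we have $j-s_l\le l+i$. Therefore
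$$\Lambda(S,j)+\Lambda(S^c,j)\le n(6m/w+i+4)+12m^2\le(1+o(1))\,n\log_2n .$$
The entries $f(1+2^j(1+x+y))$ with $x\in X(S,j)$ and $y\in X(S^c,j)$ form a submatrix of $A(S)$. Proposition \ref{p4} with $\beta=1+2^{-j}$ gives $\sigma_n(A(S))\ge n^{-(1+o(1))n}$, uniformly in $\pi$ and $d$. For large $L$ this exceeds $\varepsilon\|Q(d,f)\|_F$. Thus $R_\pi\ge n$, and we conclude by Theorem \ref{t1}(1).
\end{proof}

When $S$ and $S^c$ alternate often, the contributions of different scales add up. We call $j$ a \emph{$K$-switch} if $j\in S$, $j+1\in S^c$, both sets have at least $m$ elements below $j$, and $\Lambda(S,j)+\Lambda(S^c,j)\le Kn$.

\begin{proposition}\label{p5}
Let $n=2^m\ge4$, and suppose that there are $q$ $K$-switches not exceeding $D$. Then $A(S)$ has at least $cqn$ singular values that are not less than $e^{-Cn}2^{-\alpha D}$. Here $c,C$ depend only on $\alpha$ and $K$.
\end{proposition}
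\begin{proof}
Select at least $q/J$ switches at mutual distances at least $J$, where the integer $J\ge2$ is chosen below. For each selected $j$ take the rows $a=2^j(1+x)$, $x\in X(S,j)$, and the columns $b=2^j(2+y)$, $y\in X(S^c,j)$. Multiply these rows and columns by $2^{\alpha j/2}$. This increases the singular values by a factor of at most $2^{\alpha D}$. The block $(j,j')$ of the resulting matrix has the entries
$$2^{\alpha(j+j')/2}\big(1+2^j(1+x)+2^{j'}(2+y)\big)^{-\alpha}.$$
By Proposition \ref{p4} with $\beta=3+2^{-j}$, the diagonal blocks have $\sigma_n\ge e^{-C_1n}$, where $C_1=C_1(\alpha,K)$.

Let $g=|j-j'|\ge J$. Regard the entry as a function of $x$ if $j<j'$, and of $y$ if $j>j'$. It is holomorphic and bounded by $1$ in the disc of radius $2^{g-1}$ about zero. So on $[0,1]$ it differs from its Taylor polynomial of degree less than $n/4$ by at most $2\cdot2^{-(g-1)n/4}$.

Multiply each block row on the left, and each block column on the right, by the orthogonal projector of corank $n/4$ that annihilates the polynomials of degree less than $n/4$ on its nodes. Each diagonal block changes by a matrix of rank at most $n/2$, so it keeps $n/2$ singular values not less than $e^{-C_1n}$. The whole off-diagonal part now has spectral norm at most
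$$2\sum_{g\ge J}2n\,2^{-(g-1)n/4}\le8n\,2^{-(J-1)n/4}.$$
This is less than $e^{-C_1n}/2$ for a suitable $J=J(\alpha,K)$, and Weyl's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{t3}
Let $f=f_\alpha$ with $\alpha>1/2$, and let $0<\theta<1$. There are $c,C>0$, depending on $\alpha$ and $\theta$, such that for $L\ge C$ and $d\ge C\ln L$ the inequalities
$$cL\min(d,L)\le R_\pi\le\Rc\le CL\min(d,L)$$
hold for at least $(1-\theta)\,d!$ orders $\pi$, including every order that lists the even positions first.
\end{theorem}
\begin{proof}
The upper bound is the usual quadrature construction of exponential sums (cf.\ \cite{BM}). Let $D_0=\min(d,\lceil CL\rceil)$, so that the entries with $k>2^{D_0}$ have total norm at most $\varepsilon/2$. In the integral $\Gamma(\alpha)k^{-\alpha}=\int_0^\infty e^{-tk}t^{\alpha-1}dt$ discard the part $t>p$, where $p$ is a power of two. Split $[0,p]$ into $[0,2^{-D_0}]$ and $D_0+\log_2p$ intervals $[u,2u]$. On each interval interpolate $t\mapsto e^{-tk}$ at $p$ Chebyshev nodes. The error on $[u,2u]$ is at most $2(uk/4)^pe^{-uk}/p!\le2\cdot4^{-p}$, and the last bound also holds on the first interval for $k\le2^{D_0}$.

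We obtain a sum of $p(D_0+\log_2p+1)$ exponentials with entrywise error at most $Cp^\alpha e^{-p}$ for $k\le2^{D_0}$. This is below $2^{-D_0/2}\varepsilon/2$ for some $p=O(L)$. An exponential truncated to $k\le2^{D_0}$ is a tensor of rank one, so the upper bound follows.

For the lower bound let $K=160/\theta$. Choose $n=2^m\in(\gamma L,2\gamma L]$ and $D=\min(d-2,\lfloor\gamma L\rfloor)$. We fix $\gamma>0$ so small that the bound in Proposition \ref{p5} exceeds $\varepsilon\|Q(d,f)\|_F$. The hypotheses ensure that $D\ge6m$. It suffices to find an initial segment $S$ of $\pi$ with at least $D/20$ $K$-switches in $[3m,D]$. If $S$ consists of the even positions, then $j-s_l\le2l$ for both $S$ and $S^c$, so every even $j\in[3m,D]$ is an $8$-switch.

To generate a uniformly random $\pi$, sort the positions by independent uniform labels from $[0,1]$. The positions with labels below $1/2$ form an initial segment $S$, which is a uniformly random subset. With probability tending to one as $m\to\infty$, both $S$ and $S^c$ have at least $m$ elements below $3m$, and at least one fifth of the $j\in[3m,D]$ satisfy $j\in S$, $j+1\in S^c$.

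On this event $j-s_l$ is the waiting time for the $l$-th success in fair coin tosses, and such a waiting time has mean $2l$. So the expectation of $\Lambda(S,j)+\Lambda(S^c,j)$, restricted to the event, is at most $8n$. By Markov's inequality, the probability that the event holds and this sum exceeds $Kn$ for more than one tenth of the $j$ is at most $80/K=\theta/2$. Hence, with probability at least $1-\theta$, there are at least $(D-3m)/10\ge D/20$ $K$-switches.
\end{proof}

\section{Numerical verification}

We have made no new computations, but Theorem \ref{t1} can be compared with the TT-SVD ranks in \cite[Table 1]{MS}. The values for $d=30$ are given in Table \ref{tab}. Every maximal rank reported there, for both exponents and $12\le d\le30$, differs from $r_*(\varepsilon)$ by at most one. This agreement is closer than the theorem guarantees, since we have not computed its additive constants.

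\begin{table}[ht]
\centering
\begin{tabular}{l|cccccccc}
\hline
$\varepsilon$&$10^{-2}$&$10^{-3}$&$10^{-4}$&$10^{-5}$&$10^{-6}$&$10^{-7}$&$10^{-8}$&$10^{-9}$\\
\hline
$r_*(\varepsilon)$&2&3&4&5&5&6&6&7\\
$\alpha=1.5$&3&3&4&5&5&6&6&7\\
$\alpha=2.5$&2&3&3&4&4&5&6&6\\
\hline
\end{tabular}
\caption{The function $r_*$ and the maximal QTT-ranks computed in \cite{MS} for $d=30$.}\label{tab}
\end{table}

\section{Conclusion}

For small $\varepsilon$ and $d\ge C\ln\ln(1/\varepsilon)$, the QTT-rank of $k^{-\alpha}$ in the natural order is given, up to an additive constant, by the equation $8^rr!=1/\varepsilon$. No completely monotone sequence needs more, again up to an additive constant. For $\alpha>1/2$ the natural order is asymptotically optimal, while in most orders the tensor train rank is within a constant factor of the number of terms in an exponential sum. We have not decided whether the natural order is optimal up to an additive constant, and we have not found the sharp constant for the canonical rank.

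\end{document}
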